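\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\newpar}[1]{\medskip\noindent\emph{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\dev}{dev}

\begin{document}

\title[Interlacing Committees from a Poll]{Interlacing Committees from a Poll:\\ Edge-Expansion under Voter Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

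\begin{abstract}
The edge-expansion score of an approval-based committee measures the weakest of exponentially many divisions of the electorate. We ask how many voters must be polled before this score can be trusted. Fix an accuracy $\eps$ and an error probability, and suppose that a committee of size $k$ has score $\gamma n>0$ among $n$ voters. We prove that, on every profile, a uniform sample of $O(\gamma^{-1}\log(2\min\{k,1/\gamma\}))$ voters retains a $1-\eps$ fraction of the score per voter. This order is optimal in the worst case. Since every graph is a committee graph, this is a vertex-sampling theorem for the edge-expansion of arbitrary graphs, with no assumption on degrees. We then consider selection among $m$ candidates. If the optimal score is $\gamma n>0$, the winner of a poll of $O(\gamma^{-1}k\log(em/k))$ voters scores at least $(1-\eps)\gamma n$ once at most $\eps\gamma n$ voters are set aside. Some such exception is unavoidable, and when $m/k$ exceeds an absolute constant, no procedure can give this guarantee with asymptotically fewer ballots.
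\end{abstract}

\keywords{Computational Social Choice, Approval-Based Committee Voting, Edge Expansion, Sample Complexity, Random Induced Subgraphs}

\maketitle

\section{Introduction}

An elected body can give different parts of a society representatives in common, or it can leave each part with representatives of its own. Dong et al.~\cite{dong} formalize this aspect of polarization as \emph{interlacing}: a committee links two voters when they approve a common member, and it is judged by how well the resulting graph holds together. Bielous and Meir~\cite{bm} argue that counting links (PAIRS) or connected pairs (CONS) overlooks fragile bridges. They propose to score a committee by the edge-expansion of its graph, an objective they call CHGR.

Both papers assume that every ballot is known. Usually one sees only the respondents to a poll, or the citizens who turned out. This matters more for CHGR than for a score that averages over voters or pairs. CHGR is a minimum over exponentially many cuts, so a single cut that the sample happens to weaken can ruin it. Moreover, an absent voter removes all of her links at once, and a few voters with broad ballots may carry every link between two camps. A well-interlaced electorate might therefore look polarized merely because it was sampled.

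In this paper, we ask how large a poll must be to rule this out, and how large it must be to select a good committee. We answer both questions up to factors that depend only on the accuracy and the error probability. Neither answer depends on the size of the electorate, once the score is measured per voter.

\subsection{Related work}

\newpar{Connectivity under sampling.}
Karger~\cite{karger} shows that sampling \emph{edges} with probability $p$ preserves all cuts when $p$ times the edge connectivity is large compared with $\log n$. Sampling \emph{vertices} behaves differently. Censor-Hillel, Ghaffari and Kuhn~\cite{cgk} show that in the worst case vertex connectivity scales with $p^2$, up to logarithmic factors. For instance, two cliques joined by a perfect matching are $n/2$-connected, yet a sample of $o(\sqrt n)$ vertices is unlikely to contain a matching edge.

Vertex sampling preserves maximum cuts and similar quantities in dense or nearly regular graphs, up to an error proportional to the total number of edges~\cite{ggr,bhhs}. Such an error can exceed the whole boundary of a bottleneck. Closest to our question are results on inherited expansion. Christoph, Hunter and Sudakov~\cite{chs} treat sublinear expansion in nearly regular graphs, M\"uyesser~\cite{muyesser} treats spectral expansion in regular graphs, and DeBiasio~\cite{debiasio} treats robust expansion, with a polynomial loss in the expansion parameter. Bahmani, Romberg and Tetali~\cite{brt} bound the algebraic connectivity of a sample, with an additive error that grows with the degrees. We need a multiplicative guarantee for edge-expansion in graphs with arbitrary degrees. Spectral bounds do not give one, because of the loss in Cheeger's inequalities.

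\newpar{Elections from samples.}
Dey and Bhattacharyya~\cite{db} study how many ballots are needed to predict a single winner, and Kehne~\cite{kehne} studies how many are needed for a proportional committee. We know of no corresponding work for interlacing.

\subsection{Our contribution}

In this summary the accuracy $\eps$ and the error probability are fixed, and polls are uniformly random. Let a committee of size $k$ have score $\gamma n>0$. Our main result, Theorem~\ref{thm:main}, is that a poll of
\[
O\!\left(\gamma^{-1}\log\bigl(2\min\{k,1/\gamma\}\bigr)\right)
\]
voters has score at least $(1-\eps)\gamma$ per respondent. Theorem~\ref{thm:log} shows that the logarithm is necessary. In graph-theoretic terms, if a graph has edge-expansion $h$ and each vertex survives with probability $p$, then the surviving graph has edge-expansion at least $(1-\eps)ph$ as soon as $ph$ is large compared with $\log(2n/h)$.

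A poll can overestimate the score, but only by overlooking a few voters of low degree (Theorem~\ref{thm:detect}). It follows that, when the optimal score is $\gamma n>0$, the CHGR winner among $O(\gamma^{-1}k\log(em/k))$ respondents nearly attains this score after a few voters are set aside (Theorem~\ref{thm:winner}). For $m/k$ above a constant, every procedure needs this many ballots in the worst case (Theorem~\ref{thm:lower}).

\section{Preliminaries}

\newpar{Approval-Based Multiwinner Voting.}
An election has a set $N$ of $n\ge2$ voters, a set of $m$ candidates, an approval ballot for each voter, and a committee size $k$. The \emph{support} $V_c$ of a candidate $c$ is the set of voters who approve $c$. Logarithms are natural. The symbol $\Lambda$ denotes a sufficiently large absolute constant, which may differ between statements. In proofs, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

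\subsection{Committee graphs and CHGR}

The \emph{committee graph} $G_C$ has vertex set $N$, and its edges are those of the cliques $V_c$ for $c\in C$. For a graph $G$ on a vertex set $V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. The \emph{edge-expansion} of $G$ is
\[
h(G)=\min_{0<|S|\le|V|/2}\frac{|\partial S|}{|S|}.
\]
It is at most the minimum degree. The CHGR score of $C$ is $h(G_C)$. As noted in~\cite{bm}, every graph is a committee graph: use one candidate per edge.

\begin{observation}\label{obs:universal}
If $z$ vertices of $G$ are adjacent to all others, then $h(G)\ge z/2$.
\end{observation}

Indeed, one side of any cut contains at least $z/2$ of these vertices, and each of them is adjacent to the whole other side.

\subsection{Polls}

\begin{definition}[Polls and normalized scores]
For $2\le q\le n$, a \emph{$q$-poll} is a uniformly random set of $q$ voters. For $R\subseteq N$ with $|R|\ge2$, the \emph{normalized score} of $C$ on $R$ is $\gamma_C(R)=h(G_C[R])/|R|$.
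\end{definition}

The induced graph $G_C[R]$ is the committee graph of the election in which only $R$ votes. We will use that a $q$-poll is within total variation distance $q^2/n$ of $q$ independent uniform draws.

\begin{example}[Running example]\label{ex:running}
Let $C=\{a,b\}$. There are $z$ \emph{moderates} who approve both candidates, where $1\le z\le n/2$. The other voters form two equal camps, approving only $a$ and only $b$. Each camp has expansion $z$, so Observation~\ref{obs:universal} gives $z/2\le h(G_C)\le z$. With probability at least $1-qz/n$, a $q$-poll contains no moderate. It is then disconnected whenever it meets both camps. Thus a reliable poll needs $\Omega(1/\gamma_C(N))$ voters. The CONS score gives no indication of this, since it is maximal for every $z$.
\end{example}

\section{Polling a Fixed Committee}

We first show that a poll only slightly larger than Example~\ref{ex:running} requires does not underestimate the score. We then show that our bound is tight, and determine how a poll can overestimate the score.

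\subsection{A poll does not create bottlenecks}

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,\frac12]$, and let $C$ be a committee of size $k$ with $\gamma_C(N)\ge\gamma>0$. If
\[
n\ge q\ge\frac{\Lambda}{\eps^{8}\gamma}\log\frac{\min\{k,1/\gamma\}}{\eps\delta},
\]
then a $q$-poll $R$ satisfies $\gamma_C(R)\ge(1-\eps)\gamma$ with probability at least $1-\delta$.
\end{theorem}

\newpar{Proof idea.}
We take several copies of the electorate, keep only edges between different copies, and replace the copies by samples one at a time. Fix a cut of the other copies. A voter of the current copy with $a$ neighbors on one side and $b$ on the other contributes at least $\min\{a,b\}$ to the boundary. We must show that the sum of these contributions survives sampling for all cuts simultaneously.

We avoid a union bound over cuts as follows. The quantity $ab/(a+b)$ is a positive semidefinite quadratic form in the cut, and its norm is at most one \emph{whatever the degree of the voter}. Matrix concentration therefore controls it on all cuts at once. Up to a small relative error, $\min\{a,b\}$ is a Lipschitz function of $ab/(a+b)$, and the contraction principle transfers the bound. Cheeger's inequalities are never used. Finally, for a union of $k$ cliques the relevant normalized matrix has only $O(k)$ small eigenvalues, which lets $\log k$ replace $\log n$. Appendix~\ref{app:main} gives the full proof.

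\begin{corollary}[Random turnout]\label{cor:turnout}
Let $\eps,\delta\in(0,\frac12]$, and let $C$ be a committee of size $k$ with score $h>0$. Let $R$ contain each voter independently with probability $p$. If
\[
ph\ge\frac{\Lambda}{\eps^{8}}\log\frac{\min\{k,n/h\}}{\eps\delta},
\]
then $h(G_C[R])\ge(1-\eps)ph$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Since $pn\ge ph$, Chernoff's bound gives $|R|\ge(1-\eps/2)pn$ with probability at least $1-\delta/2$. Given its size, $R$ is a poll. Apply Theorem~\ref{thm:main} with $\gamma=h/n$, accuracy $\eps/2$ and error probability $\delta/2$.
\end{proof}

\subsection{The logarithm is necessary}

\begin{theorem}\label{thm:log}
Let $r$ be a sufficiently large integer and let $0<\zeta\le1/(2r)$ be rational. There are arbitrarily large elections with a committee $C$ of size $r+1$ such that $\zeta/2\le\gamma_C(N)\le\zeta$, while for every $q$ with $1/\zeta\le q\le(\log r)/(2\zeta)$, a $q$-poll has $\gamma_C(R)=0$ with probability at least $0.9$.
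\end{theorem}

\begin{proof}
Let $n=2rt$, with $t$ large and $z=\zeta n\le t$ an integer. The voters form a center $Z$ of size $rt$ and groups $P_1,\dots,P_r$ of size $t$. Choose disjoint \emph{gateways} $Z_1,\dots,Z_r\subseteq Z$ of size $z$. The members of $C$ have supports $Z$ and $P_i\cup Z_i$ for $1\le i\le r$.

The set $P_1$ has expansion $z$. For the lower bound on the score, every cut has a side $S$ with $y=|S\cap Z|\le rt/2$. Put $x=|S\setminus Z|$. At least $y(rt-y)\ge yt$ edges inside $Z$ are cut. At least $\max\{0,xz-yt\}\ge(xz-yt)/2$ edges join $S\setminus Z$ to $Z\setminus S$. Hence $|\partial S|\ge(xz+yt)/2\ge z|S|/2$, and so $h(G_C)\ge z/2$.

As $n$ is large, we may use independent draws. All limits below are as $r\to\infty$. Each gateway is missed with probability $(1-\zeta)^q\ge(1-o(1))r^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, with probability $1-o(1)$ at least $\sqrt r/2$ gateways are missed, and each of $Z$ and $N\setminus Z$ receives at least $q/3\ge2r/3$ draws. Condition on the draws that land in $Z$. The other draws avoid all groups with a missed gateway with probability at most $(1-1/(2\sqrt r))^{2r/3}=o(1)$. A respondent in such a group has no path to the respondents in $Z$.
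\end{proof}

Take $r=\min\{k-1,\lfloor1/(2\zeta)\rfloor\}$ and fill any remaining seats with candidates whom nobody approves. Together with Example~\ref{ex:running} for bounded $r$, this shows that the dependence of Theorem~\ref{thm:main} on $k\ge2$ and $\gamma$ is optimal.

\subsection{What a poll can hide}

The reverse of Theorem~\ref{thm:main} cannot hold without a qualification.

\begin{example}\label{ex:lonely}
Let $k=1$, with two candidates. All voters approve both, except for one voter who approves just one of them. One committee induces a complete graph, and the other has score $0$. A poll that misses this voter cannot tell which is which.
\end{example}

A small set of low-degree voters turns out to be the only obstruction.

\begin{theorem}\label{thm:detect}
Let $\eps,\delta\in(0,\frac12]$, $\gamma\in(0,1)$ and $n\ge q\ge\Lambda\eps^{-4}\gamma^{-1}\log(1/\delta)$. For a committee $C$, let $X$ be the set of voters of degree less than $(1-\eps/2)\gamma n$ in $G_C$. At least one of the following holds:
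\begin{enumerate}
\item $|X|\le\eps\gamma n/4$ and $h(G_C-X)\ge(1-\eps)\gamma n$;
\item a $q$-poll satisfies $\gamma_C(R)<(1-\eps/4)\gamma$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\newpar{Proof idea.}
If (1) fails, some poorly expanding set is large enough to appear in the poll. After we move its best-connected members across the cut, its sampled boundary is concentrated. See Appendix~\ref{app:detect}.

\begin{corollary}\label{cor:estimate}
In Theorem~\ref{thm:main}, take $\gamma=\gamma_C(N)>0$, and let $d$ be the minimum degree of $G_C$. With probability at least $1-2\delta$,
\[
(1-\eps)\gamma\le\min\{\gamma_C(R),d/n\}\le(1+\eps)\gamma.
\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:main} and $d\ge\gamma n$. For the upper bound we may assume $d/n>(1+\eps)\gamma$. Apply Theorem~\ref{thm:detect} with $(1+\eps)\gamma$ and $\eps/2$ in place of $\gamma$ and $\eps$. Then $X$ is empty, and (1) fails because $(1-\eps/2)(1+\eps)>1$.
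\end{proof}

\newpar{Interpretation.}
The CHGR score measures how little turnout a committee can tolerate. If the score is $h$, then a random turnout rate of order $\log(2k)/h$ suffices to keep the participants nearly as well interlaced, per voter, as the whole electorate.

\section{Selecting a Committee from a Poll}

We now let the poll choose the committee. Write $\gamma^*=\max_C\gamma_C(N)$, where the maximum is over committees of size $k$. By Example~\ref{ex:lonely}, any guarantee based on $o(n)$ ballots must allow some voters to be set aside.

\begin{definition}[Nearly optimal committees]
A committee $C$ of size $k$ is \emph{$\eps$-optimal} if $h(G_C-X)\ge(1-\eps)\gamma^*n$ for some set $X$ of at most $\eps\gamma^*n$ voters.
\end{definition}

\subsection{The winner of the poll}

\begin{theorem}\label{thm:winner}
Let $\eps,\delta\in(0,\frac12]$, $k<m$ and $\gamma^*>0$. If
\[
n\ge q\ge\frac{\Lambda}{\eps^{8}\gamma^*}\log\frac{\binom mk}{\eps\delta},
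\]
then with probability at least $1-\delta$, every committee that maximizes the CHGR score on a $q$-poll is $\eps$-optimal.
\end{theorem}

\begin{proof}
Since $k\le\binom mk$, Theorem~\ref{thm:main} shows that a fixed optimal committee has normalized poll score at least $(1-\eps/4)\gamma^*$ with probability at least $1-\delta/2$. A committee that is not $\eps$-optimal violates (1) in Theorem~\ref{thm:detect} for $\gamma=\gamma^*$. It therefore reaches this poll score with probability at most $\delta/(2\binom mk)$. Take a union bound over committees.
\end{proof}

\subsection{A matching lower bound}

Recall that $\log\binom mk\le k\log(em/k)$. The next bound applies to every way of using the sampled ballots, regardless of running time.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $m\ge\Lambda k$, let $0<\zeta\le\frac12$ be rational, and let $q\le k\log(m/k)/(\Lambda\zeta)$. For every randomized procedure that maps $q$ anonymous ballots to a committee of size $k$, there is an election with $m$ candidates and $\zeta/2\le\gamma^*\le\zeta$ in which the procedure, given a $q$-poll, returns a $\frac12$-optimal committee with probability at most $\frac13$.
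\end{theorem}

\begin{proof}
Put $j=k-1$ and $r=\lfloor(m-1)/j\rfloor\ge\lfloor m/k\rfloor$. The candidates are $b$, the \emph{bridges} $c_{i,l}$ for $1\le i\le j$ and $1\le l\le r$, and possibly some whom nobody approves. Choose hidden indices $l_1,\dots,l_j\in\{1,\dots,r\}$ independently and uniformly.

There are two camps of $n/2$ voters. The first approves all bridges. The second approves $b$ and contains $\zeta n$ moderates, divided equally into $j$ groups. A moderate of group $i$ also approves $c_{i,l_i}$, and approves each other $c_{i,l}$ independently with probability $1/32$. We take $n$ large and suitably divisible, so that ballots occur in exactly these proportions.

Under the committee $\{b,c_{1,l_1},\dots,c_{j,l_j}\}$, each moderate is adjacent to all other voters. Thus $\gamma^*\ge\zeta/2$ by Observation~\ref{obs:universal}. For any committee $C$, let $Z$ be the set of moderates who approve a selected bridge. At most $|Z|n/2$ edges join the camps. Hence $\gamma^*\le\zeta$, and $h(G_C-X)\le2|Z|$ whenever $|X|\le n/4$. A $\frac12$-optimal committee therefore has $|Z|\ge\zeta n/8$. If $C$ contains $Y$ hidden bridges, then
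\[
|Z|\le\frac{\zeta n}{j}\Bigl(Y+\frac{k}{32}\Bigr)\le\zeta n\Bigl(\frac Yj+\frac1{16}\Bigr).
\]
So success requires $Y\ge j/16$.

Consider independent draws. Let $T_i$ be the set of indices $l$ such that all sampled moderates of group $i$ approve $c_{i,l}$. Given the ballots, $l_i$ is uniform on $T_i$. It follows that
\[
\E Y\le\frac{2k}{\sqrt r}+j\Pr\bigl[|T_1|<\sqrt r/2\bigr].
\]
The expected number of sampled moderates of group $1$ is $q\zeta/j\le2\log(m/k)/\Lambda$. By Markov's inequality, this number exceeds $\frac12\log_{32}r$ with probability at most $1/300$. Otherwise, each index other than $l_1$ lies in $T_1$ independently with probability at least $r^{-1/2}$. By Chebyshev's inequality, $|T_1|<\sqrt r/2$ then has probability at most $4/\sqrt r$. For large $\Lambda$ we obtain $\E Y\le j/100$, so the success probability is at most $0.16$. Passing to a $q$-poll adds at most $q^2/n$. Some choice of hidden indices now gives the required election.
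\end{proof}

\section{Discussion}

Edge-expansion was proposed in~\cite{bm} as a measure of how robustly a committee connects its voters. Our results give this robustness a statistical meaning. Up to a logarithmic factor, the reciprocal of the normalized score bounds the number of voters needed to observe the interlacing. If the optimal score is a fixed fraction of $n$, a nearly optimal committee can be selected from $O(k\log(em/k))$ ballots, however large the electorate is.

These results have limitations. They count ballots and do not make optimizing CHGR on the poll efficient. They assume uniform sampling, whereas real turnout may be correlated with preferences. We also do not expect the factor $\eps^{-8}$ to be optimal, and we leave open whether $\eps^{-2}$ suffices, as it does for edge sampling.

Finally, the election of Theorem~\ref{thm:log} attaches many groups to a single center through disjoint gateways. It would be interesting to know whether one-dimensional preferences allow smaller polls.

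\appendix

\section{Proof of the Sampling Theorem}\label{app:main}

\subsection{Lipschitz functions of quadratic forms}

We use three standard inequalities. Let $\Psi:[0,\infty)\to[0,\infty)$ be convex and increasing, and let $\sigma_i$ be independent uniform signs.
\begin{itemize}
\item \emph{Symmetrization} \cite[Lemma 6.3]{lt}. For independent $v_i$ and a bounded class of functions $f$,
\[
\E\Psi\Bigl(\sup_f\Bigl|\sum_i\bigl(f(v_i)-\E f(v_i)\bigr)\Bigr|\Bigr)\le\E\Psi\Bigl(2\sup_f\Bigl|\sum_i\sigma_if(v_i)\Bigr|\Bigr).
\]
\item \emph{Contraction} \cite[Theorem 4.12]{lt}. For a bounded $T\subseteq\R^\ell$ and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$,
\[
\E\Psi\Bigl(\tfrac12\sup_{t\in T}\Bigl|\sum_i\sigma_i\varphi_i(t_i)\Bigr|\Bigr)\le\E\Psi\Bigl(\sup_{t\in T}\Bigl|\sum_i\sigma_it_i\Bigr|\Bigr).
\]
\item \emph{Matrix cumulants} \cite[Lemma 3.4]{tropp}. For independent random symmetric matrices $X_i$, we have $\E\tr\exp(\sum_iX_i)\le\tr\exp(\sum_i\log\E e^{X_i})$.
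\end{itemize}
The next lemma combines them with two known devices: adding a multiple of the identity, as in ridge sampling~\cite{cmm}, and replacing the dimension by a trace, as in~\cite{minsker}.

\begin{lemma}\label{lem:conc}
Let $v_1,\dots,v_\ell$ be independent uniform elements of a finite set $B$. For $v\in B$, let $P_v$ be a symmetric matrix with $0\preceq P_v\preceq I$, and let $\varphi_v$ be $1$-Lipschitz with $\varphi_v(0)=0$. Let $H\succeq\nu I+\ell\,\E P_{v_1}$, let $r>0$, and let $0<\alpha\le1$ satisfy $\alpha^2\nu\ge1$. With probability at least $1-4\tr(\nu H^{-1})e^{-\alpha^2\nu}$, every $z$ with $z^\top Hz\le r$ satisfies
\[
\Bigl|\sum_i\varphi_{v_i}(z^\top P_{v_i}z)-\ell\,\E\varphi_{v_1}(z^\top P_{v_1}z)\Bigr|\le8\alpha r.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the supremum of the left side. Put $t=\alpha\nu$, $\Psi(s)=\cosh(ts)-1$, $A_i=H^{-1/2}P_{v_i}H^{-1/2}$ and $Y=\sum_i\sigma_iA_i$. By symmetrization and contraction, and since $Y$ and $-Y$ have the same law,
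\[
\E\Psi(Z/4r)\le\E\Psi(\|Y\|)\le\E\tr(\cosh(tY)-I)=\E\tr(e^{tY}-I).
\]
Let $\Sigma=\ell\,\E A_1^2$. From $0\preceq A_1\preceq I/\nu$ and $\ell\,\E A_1\preceq I$ we get $\Sigma\preceq I/\nu$. Since $P_v\preceq I$, we have $\tr A_1^2\le\tr(H^{-1}P_{v_1}H^{-1})$, and so $\tr\Sigma\le\tr H^{-1}$. As $\|tA_i\|\le1$,
\[
\log\E e^{t\sigma_iA_i}\preceq\E\cosh(tA_i)-I\preceq t^2\,\E A_i^2.
\]
The cumulant inequality and convexity of the exponential now give
\[
\E\Psi(Z/4r)\le\tr(e^{t^2\Sigma}-I)\le\nu\tr(\Sigma)\,e^{t^2/\nu}\le\tr(\nu H^{-1})\,e^{\alpha^2\nu}.
\]
Finally, $\Psi(2\alpha)=\cosh(2\alpha^2\nu)-1\ge e^{2\alpha^2\nu}/4$. Apply Markov's inequality.
\end{proof}

\subsection{The layered graph}

Until Section~\ref{app:finish}, $G$ is a graph on a set $V$ of $n$ vertices, its edges are those of at most $k$ cliques $V_c$, and $h(G)\ge\gamma n>0$. Let $\Gamma(u)$ be the union of the cliques containing $u$. Since $u$ is not isolated, $u\in\Gamma(u)$.

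Fix an integer $K$ with $3\le K\le n$. The \emph{layered graph} has vertex set $U=V\times\{1,\dots,K\}$, with $(u,i)\sim(v,j)$ when $i\ne j$ and $v\in\Gamma(u)$. A copy of a vertex is said to belong to the same cliques as the original. Working through layers one at a time is familiar from~\cite{ggr,cgk}.

A \emph{weighting} is a nonnegative vector $w$ on $U$ that gives each layer total weight $1/K$. For $x\in[0,1]^U$, put
\[
\mass_w(x)=\sum_uw_ux_u,\qquad\cut_w(x)=\sum_{(u,v):\,u\sim v}w_uw_v\,x_u(1-x_v),
\]
where the second sum is over ordered pairs. We call $w$ \emph{$g$-expanding} if
\[
\cut_w(x)\ge g\min\{\mass_w(x),1-\mass_w(x)\}\qquad\text{for all }x\in[0,1]^U.
\]
Since $\cut_w(1-x)=\cut_w(x)$, it suffices to check this for mass at most $\frac12$.

\begin{lemma}\label{lem:uniform}
The uniform weighting is $(1-5/K)\gamma$-expanding.
\end{lemma}

\begin{proof}
For $y\in[0,1]^V$, let $f(y)=\sum_u\sum_{v\in\Gamma(u)}y_u(1-y_v)$. On the indicator of a set $S$ this equals $|\partial S|$. Since $u\in\Gamma(u)$, the function $f$ is concave in every direction $e_u-e_v$ and $e_u$. We apply pipage rounding~\cite{as}. While two coordinates are fractional, take a random mean-zero step in direction $e_u-e_v$ that makes one of them integral. Then round the last fractional coordinate without bias. With $s=\sum_uy_u$, this gives a random set $S$ such that $\E|S|=s$, $|S|\le\lceil s\rceil$ and $\E|\partial S|\le f(y)$. If $s\le n/2$, then $n-|S|\ge(1-2/n)|S|$, and hence
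\begin{equation}\label{eq:fractional}
f(y)\ge(1-2/n)\gamma ns.
\end{equation}

Now let $x\in[0,1]^U$ have mass at most $\frac12$, and let $y$ be its average over the layers. Write $a*b=a(1-b)+b(1-a)$, and put
\[
f_{ij}=\frac12\sum_u\sum_{v\in\Gamma(u)}x_{(u,i)}*x_{(v,j)}.
\]
Then $\sum_{i,j}f_{ij}=K^2f(y)$ and $\sum_{i\ne j}f_{ij}=(Kn)^2\cut_w(x)$. The operation $*$ satisfies the triangle inequality, because it is the probability that two independent bits differ. Replacing an edge by a walk of length three gives $f_{ii}\le f_{ij}+f_{lj}+f_{li}$ for distinct $i,j,l$. By averaging, $\sum_if_{ii}\le\frac3{K-1}\sum_{i\ne j}f_{ij}$. Therefore $\cut_w(x)\ge\frac{K-1}{K+2}f(y)/n^2$. The claim follows from~\eqref{eq:fractional} and $n\ge K$.
\end{proof}

\subsection{Sampling one layer}

\begin{lemma}\label{lem:layer}
Let $w$ be a $g$-expanding weighting that is uniform on a layer $B$. Let $\ell$ be an integer such that $Q=K\ell\ge n/4$ and $\mu=gQ\ge K^8$. Obtain $w'$ by replacing the weights on $B$ with $\ell$ independent uniform draws from $B$, each of weight $1/Q$. With probability at least $1-O(k^3\mu^2)e^{-\mu/K^8}$, the weighting $w'$ is $(1-O(K^{-2}))g$-expanding.
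\end{lemma}

\begin{proof}
Put $\eta=K^{-2}\le1/9$ and $g_1=(1-\eta)g$. Let $U_0$ be the set of vertices outside $B$ that have positive weight, and let $\omega_c$ be the weight of clique $c$ in $U_0$. For $x\in[0,1]^{U_0}$ and $v\in B$, define
\[
s=\sum_{u\in U_0}w_ux_u,\qquad d_v=\sum_{u\sim v}w_u,\qquad a_v=\sum_{u\sim v}w_ux_u,\qquad b_v=d_v-a_v.
\]
Expansion applied to the indicator of $v$ gives $d_v\ge g$. For $|\tau|\le g_1$, define
\[
\psi_v=\frac{a_vb_v}{d_v},\qquad\lambda_v=\frac{ga_v}{d_v},\qquad\Phi_v=\psi_v+\lambda_v,\qquad F^\tau_v=\min\{a_v,\,b_v-\tau\}.
\]
We display the argument $x$ when needed. The multiplier $\tau$ will account for the sizes of the two sides of a cut. Since $\tau\le(1-\eta)d_v$,
\begin{equation}\label{eq:linear}
F_v^\tau=a_v\qquad\text{whenever }a_v\le\eta d_v/2.
\end{equation}
For a function $f$ on $B$, write $\av f=\sum_{v\in B}w_vf_v$, $\av f'=\sum_{v\in B}w'_vf_v$ and $\dev f=|\av f'-\av f|$. Thus $Q\av f'$ is the sum of $f$ over the draws, and $Q\av f$ is its expectation. Finally, let
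\[
\beta(x)=\av{\Phi(x)}+gs(x).
\]
In Steps 1--5 we show that, with the stated probability,
\begin{equation}\label{eq:goal}
\dev F^\tau(x)=O(\eta)\,\beta(x)\qquad\text{for all $x$ and all }|\tau|\le g_1.
\end{equation}
Step 6 deduces the lemma.

\newpar{Step 1: quadratic forms.}
On $\R^{U_0}$, let $D_v$ be the diagonal $0/1$ matrix that marks the neighbors of $v$. Let $\rho_v$ be the unit vector with entries $\sqrt{w_u/d_v}$ on these neighbors and $0$ elsewhere. Put
\[
P_v=(D_v-\rho_v\rho_v^\top)\oplus D_v,\qquad\widetilde P_v=\frac g{d_v}(D_v\oplus D_v).
\]
Both matrices lie between $0$ and $I$. Associate with $x$ the vector
\[
z=\bigl(\sqrt{w_u}\,x_u\bigr)_u\oplus\bigl(\sqrt{w_ux_u(1-x_u)}\bigr)_u.
\]
Then $\|z\|^2=s$, $z^\top P_vz=a_v-a_v^2/d_v=\psi_v$ and $z^\top\widetilde P_vz=\lambda_v$. For $\nu\ge\mu$, let $H_\nu=\nu I+Q\av{P+\widetilde P}$. This matrix is admissible in Lemma~\ref{lem:conc} for both families, and
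\begin{equation}\label{eq:H}
z^\top H_\nu z=\nu s+Q\av\Phi.
\end{equation}

\newpar{Step 2: the trace.}
The matrix $\Delta=\av D$ is diagonal. Its entry $\Delta_u$ at a copy $u$ of $\bar u\in V$ is $|\Gamma(\bar u)|/(Kn)$. Moreover,
\[
\sum_{\bar u\in V}\frac1{|\Gamma(\bar u)|}\le\sum_c\sum_{\bar u\in V_c}\frac1{|V_c|}\le k.
\]
Hence $\tr((Q\Delta)^{-1})\le K^2nk/Q\le4K^2k$.

Let $T=\Delta^{-1/2}\av{\rho\rho^\top}\Delta^{-1/2}\succeq0$. Its trace is the sum of $w_uw_v/(d_v\Delta_u)$ over adjacent $u\in U_0$ and $v\in B$. If both belong to clique $c$, then $d_v\ge\omega_c$, and $\Delta_u$ is at least the weight of $c$ in $B$. Each clique thus contributes at most $1$, and $\tr T\le k$. At most $2k$ eigenvalues of $T$ can therefore exceed $\frac12$.

Since $\av{D-\rho\rho^\top}=\Delta^{1/2}(I-T)\Delta^{1/2}$, the form $H_\nu$ is at least $\frac Q2(\Delta\oplus\Delta)$ on a subspace of codimension at most $2k$. It is at least $\nu I$ everywhere. The Courant--Fischer theorem gives
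\begin{equation}\label{eq:trace}
\tr(\nu H_\nu^{-1})\le2k+4\nu\tr\bigl((Q\Delta)^{-1}\bigr)\le18K^2k\nu.
\end{equation}

\newpar{Step 3: a Lipschitz approximation.}
We claim that there are $(1/\eta)$-Lipschitz functions $\varphi_v$ and $\chi_v^\tau$, independent of $x$ and vanishing at $0$, such that
\begin{equation}\label{eq:approx}
\bigl|F_v^\tau-\varphi_v(\psi_v)-\chi_v^\tau(\lambda_v)\bigr|\le16\eta\psi_v.
\end{equation}
We define them on $[0,d_v/4]$ and $[0,g]$, respectively, and extend them by constants.

If $d_v\le g/\eta$, then $F_v^\tau$ itself is a $(1/\eta)$-Lipschitz function of $\lambda_v$ that vanishes at $0$. Take it as $\chi_v^\tau$, and take $\varphi_v=0$.

If $d_v>g/\eta$, let
\[
\varphi_v(\psi_v)=\min\{a_v,\,b_v,\,(\tfrac12-\eta)d_v\}.
\]
With $t=\min\{a_v,b_v\}$, we have $\psi_v=t-t^2/d_v$. This is increasing in $t\le d_v/2$, with derivative at least $2\eta$ for $t\le(\frac12-\eta)d_v$. So $\varphi_v$ is well defined and $(1/\eta)$-Lipschitz. Let $\chi_v^\tau$ equal $0$ on $[0,g/4]$, equal $-\tau$ on $[3g/4,g]$, and be linear in between. It is $2$-Lipschitz. Because $|\tau|\le\eta d_v$, the left side of~\eqref{eq:approx} vanishes unless $d_v/4<a_v<3d_v/4$. In that range it is at most $2|\tau|+\eta d_v\le3\eta d_v$, whereas $\psi_v\ge3d_v/16$. This proves~\eqref{eq:approx}.

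Let $\mathcal T$ be the set of multiples of $\eta^2g$ in $[-g_1,g_1]$. Every $\tau$ is within $\eta^2g$ of some $\tau'\in\mathcal T$. By~\eqref{eq:linear}, $F_v^\tau=F_v^{\tau'}$ unless $\lambda_v>\eta g/2$. Hence
\begin{equation}\label{eq:grid}
|F_v^\tau-F_v^{\tau'}|\le2\eta\lambda_v.
\end{equation}

\newpar{Step 4: concentration.}
Let $\mathcal S$ be the set of integer powers of two that lie in $[\eta\omega_c/2,\,2k\omega_c]$ for some clique $c$. Apply Lemma~\ref{lem:conc} with $\alpha=\eta^2$ in each of the following cases.
\begin{enumerate}
\item[(i)] Use $H_\mu$, $r=1$ and the identity function, once with $P$ and once with $\widetilde P$.
\item[(ii)] For each $\bar s\in\mathcal S$ and each integer $j\ge0$, use $H_\nu$ with $\nu=2^j\mu$ and $r=2\nu\bar s$. Do this with $(P,\eta\varphi)$, and with $(\widetilde P,\eta\chi^\tau)$ for each $\tau\in\mathcal T$.
\end{enumerate}
We have $|\mathcal S|=O(k\log(k/\eta))=O(k^2K)$, $|\mathcal T|=O(K^4)$ and $\alpha^2\mu=\mu/K^8\ge1$. By~\eqref{eq:trace}, the total failure probability is at most
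\[
O(k^3K^7\mu)\sum_{j\ge0}2^je^{-2^j\mu/K^8}=O(k^3\mu^2)\,e^{-\mu/K^8}.
\]
Assume from now on that no application fails.

Quadratic forms are homogeneous, so (i) and~\eqref{eq:H} give, for every $x$,
\begin{equation}\label{eq:quad}
\dev\psi(x)\le8\eta^2\beta(x),\qquad\dev\lambda(x)\le8\eta^2\beta(x).
\end{equation}
In particular, $\av{\Phi(x)}'\le2\beta(x)$. Thus any function bounded in absolute value by $O(\eta)\Phi(x)$ has deviation $O(\eta)\beta(x)$.

Suppose next that $s(x)\le\bar s\in\mathcal S$. Take the least $j\ge0$ for which $\nu=2^j\mu$ satisfies $\nu\bar s\ge Q\av\Phi$. By~\eqref{eq:H},
\[
z^\top H_\nu z\le2\nu\bar s\le4Q(\av\Phi+g\bar s).
\]
So (ii) bounds the deviations of $\varphi(\psi)$, and of $\chi^\tau(\lambda)$ for $\tau\in\mathcal T$, by $32\eta(\av\Phi+g\bar s)$. Using~\eqref{eq:approx} and~\eqref{eq:grid}, we obtain for all $|\tau|\le g_1$ that
\begin{equation}\label{eq:scale}
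\dev F^\tau(x)=O(\eta)\bigl(\av{\Phi(x)}+g\bar s\bigr)\qquad\text{if }s(x)\le\bar s\in\mathcal S.
\end{equation}

\newpar{Step 5: cuts of arbitrary mass.}
Fix any $x$ and put $s=s(x)$. Call a clique \emph{small} if $\omega_c\le2s/\eta$. Write $x=x'+x''$, where $x'$ agrees with $x$ on the vertices of small cliques and vanishes elsewhere.

If $v\in B$ belongs only to small cliques, then $a_v(x')=a_v(x)$ and $a_v(x'')=0$. Otherwise $a_v(x)\le s\le\eta d_v/2$. In that case~\eqref{eq:linear} gives $F_v^\tau(x)=F_v^\tau(x')+a_v(x'')$, and $0\le a_v(x'')-\psi_v(x'')\le\eta\psi_v(x)$. Also, $\Phi_v$ increases with $a_v$ on $[0,d_v/2]$. In both cases, therefore,
\[
\bigl|F_v^\tau(x)-F_v^\tau(x')-\psi_v(x'')\bigr|\le\eta\psi_v(x),\qquad\max\{\Phi_v(x'),\Phi_v(x'')\}\le\Phi_v(x).
\]
By~\eqref{eq:quad}, the error term and $\psi(x'')$ have deviation $O(\eta)\beta(x)$. It remains to treat $F^\tau(x')$, which vanishes if $x'=0$. If $x'\ne0$, let $\omega>0$ be the largest weight of a small clique. Then
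\[
s(x')\le\min\{s,k\omega\}\in[\eta\omega/2,\,k\omega].
\]
Rounding this minimum up to a power of two gives $\bar s\in\mathcal S$ with $\bar s\le2s$. Applying~\eqref{eq:scale} to $x'$ completes the proof of~\eqref{eq:goal}.

\newpar{Step 6: expansion of $w'$.}
Fix $x\in[0,1]^{U_0}$, and let $c_0$ be the contribution to the cut from pairs inside $U_0$. There are no edges inside $B$, so for $y\in[0,1]^B$,
\[
\cut_w(x,y)=c_0+\av{(1-y)a+yb},\qquad\mass_w(x,y)=s+\av y.
\]
The same formulas hold for $w'$ with $\av\cdot'$. Note that
\begin{equation}\label{eq:dual}
g_1\min\{\theta,1-\theta\}=\min_{|\tau|\le g_1}\bigl(g_1/2+\tau(\theta-\tfrac12)\bigr).
\end{equation}
Since $w$ is $g_1$-expanding, the expression $\cut_w(x,y)-g_1/2-\tau(\mass_w(x,y)-\frac12)$ has $\min_y\max_\tau$ at least $0$. It is affine in $y$ and affine in $\tau$. By the minimax theorem, a single $\tau$ makes it nonnegative for all $y$. Minimizing over $y$ gives
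\[
c_0+\av{F^\tau}\ge g_1/2+\tau(s-\tfrac12).
\]
Now take any $y$ with $\theta=\mass_{w'}(x,y)\le\frac12$, and write $\xi=\cut_{w'}(x,y)$. By the last inequality and~\eqref{eq:dual},
\[
\xi\ge c_0+\av{F^\tau}'+\tau\av y'\ge g_1/2+\tau(\theta-\tfrac12)-\dev F^\tau\ge g_1\theta-\dev F^\tau.
\]
We have $\Phi_v\le2a_v$ and $\Phi_v\le b_v+g$. Combining these with weights $1-y_v$ and $y_v$ gives $\av\Phi'+gs\le2\xi+g\theta$. By~\eqref{eq:quad}, $\beta(x)\le2(2\xi+g\theta)$. Hence~\eqref{eq:goal} yields $\xi\ge(1-\eta)g\theta-O(\eta)(\xi+g\theta)$, that is, $\xi\ge(1-O(\eta))g\theta$.
\end{proof}

\subsection{Halving the electorate}

\begin{proposition}\label{prop:half}
There is an absolute constant $c_1\ge2$ with the following property. Let $n/2\le q\le n$, and let $K\ge2c_1$ be an integer with $\gamma q\ge4K^8$. A uniformly random $q$-subset $R\subseteq V$ satisfies
\[
\Pr\bigl[h(G[R])<(1-c_1/K)\gamma q\bigr]\le c_1(k\gamma q)^3\exp\Bigl(-\frac{\gamma q}{4K^8}\Bigr).
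\]
\end{proposition}

\begin{proof}
Let $\ell=\lfloor q/K\rfloor$ and $Q=K\ell\in[q/2,q]$. Start from Lemma~\ref{lem:uniform} and apply Lemma~\ref{lem:layer} to the $K$ layers in turn. For large $c_1$, the guaranteed expansion stays in $[\gamma/2,\gamma]$, so every application has $\mu\in[\gamma q/4,\gamma q]$. The final weighting $w$ is determined by $Q$ independent uniform vertices $v_1,\dots,v_Q\in V$. For a fixed $g=(1-O(1/K))\gamma$, the event $\mathcal F$ that $w$ is not $g$-expanding satisfies
\begin{equation}\label{eq:F}
\Pr[\mathcal F]=O\bigl(Kk^3(\gamma q)^2\bigr)\exp\Bigl(-\frac{\gamma q}{4K^8}\Bigr).
\end{equation}

To pass to sampling without replacement, extend $\{v_1,\dots,v_Q\}$ uniformly at random to a set $R$ of size $q$. The joint law is invariant under permutations of $V$. Hence $R$ is uniform. Given $R$, the law of the draws is invariant under permutations of $R$, and two given draws coincide with probability $1/n$.

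Condition on a set $R$ with $h(G[R])<(1-2/K)gq$. Let $S\subseteq R$ be a smaller side that witnesses this, and put $\theta=|S|/q\in[1/q,1/2]$. Let $X$ and $Y$ be the mass and cut, under $w$, of the indicator of $S\times\{1,\dots,K\}$. By the symmetry just described,
\[
\E X=\theta,\qquad\operatorname{Var}X\le\frac\theta Q+\frac\theta n\le\frac{3\theta}q,
\]
and, with the boundary taken in $G[R]$,
\[
\E Y\le\frac{Q-1}Q\cdot\frac{|\partial S|}{q(q-1)}\le\frac{|\partial S|}{q^2}<(1-2/K)g\theta.
\]
We also have $\E(X-\frac12)_+\le4\theta/\sqrt q$. For $\theta\ge\frac14$ this follows from $(X-\frac12)_+\le|X-\theta|$, and for $\theta<\frac14$ from $(X-\frac12)_+\le(X-\theta)^2$. As $q\ge K^8$,
\[
\E\min\{X,1-X\}=\theta-2\,\E(X-\tfrac12)_+\ge(1-1/K)\theta.
\]
So $\min\{X,1-X\}-Y/g$ has mean at least $\theta/K$. This variable is at most $X$, and it is nonpositive outside $\mathcal F$. Since $\E X^2\le4\theta^2$, the Cauchy--Schwarz inequality gives $\Pr[\mathcal F\mid R]\ge1/(4K^2)$.

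It follows that $h(G[R])<(1-2/K)gq$ has probability at most $4K^2\Pr[\mathcal F]$. Now use~\eqref{eq:F} and $K^3\le\gamma q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:finish}

Put $L=\gamma q$, $\kappa=\min\{k,1/\gamma\}$ and $q_j=\min\{2^jq,n\}$. Let $J$ be the first index with $q_J=n$. Starting from $R_J=N$, let $R_j$ be a uniformly random $q_j$-subset of $R_{j+1}$. Then $R_0$ is a $q$-poll.

For the step from $R_{j+1}$ to $R_j$, apply Proposition~\ref{prop:half} with $K_j=\lceil25c_12^{j/16}/\eps\rceil$. These values satisfy $\sum_jc_1/K_j\le\eps$ and $K_j^8=O(\eps^{-8}2^{j/2})$. If the preceding steps succeeded, then
\[
\gamma_C(R_{j+1})\ge\gamma_j:=\gamma\prod_{j<i<J}(1-c_1/K_i)\in[\gamma/2,\gamma].
\]
For large $\Lambda$ we have $\gamma_jq_j\ge2^{j-1}L\ge4K_j^8$, so the proposition applies with $\gamma_j$.

The graph $G_C[R_{j+1}]$ is a union of at most $k$ cliques. It is also a union of at most $q_{j+1}^2\le(2^{j+1}L/\gamma)^2$ cliques, namely its edges. Thus $(2^{j+1}L\kappa)^2$ cliques always suffice, and the step fails with probability at most
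\[
O\bigl((2^jL\kappa)^9\bigr)\exp\bigl(-\Omega(\eps^82^{j/2}L)\bigr).
\]
Since $L\ge\Lambda\eps^{-8}\log(\kappa/(\eps\delta))$, this is at most $2^{-j-1}\delta$ for large $\Lambda$. With probability at least $1-\delta$ all steps succeed, and then $\gamma_C(R_0)\ge(1-\eps)\gamma$. \qed

\section{Proof of the Detection Theorem}\label{app:detect}

We use Chernoff's bound for sampling without replacement, which follows from~\cite[Theorem 4]{hoeffding}. If $Y$ is the sum of a uniform sample of fixed size from numbers in $[0,D]$, and $\E Y\le y$, then
\begin{equation}\label{eq:chernoff}
\Pr\bigl[|Y-\E Y|\ge\xi y\bigr]\le2\exp\bigl(-\xi^2y/(3D)\bigr)\qquad(0<\xi\le1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Put $t=\gamma n$, $L=\gamma q$ and $p=q/n$. Suppose that (1) fails. Boundaries are taken in $G_C$.

\newpar{A large bottleneck.}
There is a set $S_0$ with
\[
\eps t/4\le|S_0|\le n/2,\qquad|\partial S_0|\le(1-\eps/2)t|S_0|.
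\]
If $|X|>\eps t/4$, take any $\lceil\eps t/4\rceil$ voters of $X$. Otherwise, take a smaller side $S_0$ of expansion less than $(1-\eps)t$ in $G_C-X$. Restoring $X$ gives $|\partial S_0|<(1-3\eps/4)t|S_0|$. Each member of $S_0$ has at least $(1-\eps/2)t-|S_0|$ neighbors outside it, so $|S_0|>\eps t/4$.

\newpar{Bounding individual contributions.}
Let $D=128|S_0|/\eps^2$. While the set has a member with more than $D$ neighbors outside it, remove that member. Each removal reduces the boundary by at least $D-|S_0|\ge D/2$. So there are at most $2t|S_0|/D=\eps^2t/64\le\eps|S_0|/16$ removals. The remaining set $S$ satisfies
\[
\eps t/5\le|S|\le n/2,\qquad|\partial S|\le(1-7\eps/16)t|S|,\qquad D=O(|S|/\eps^2).
\]

\newpar{Sampling.}
Let $\xi=\eps/100$. We apply~\eqref{eq:chernoff} three times.

First, $j=|R\cap S|$ lies within a factor $1\pm\xi$ of $p|S|\ge\eps L/5$, except with probability $2e^{-\Omega(\eps^3L)}$. Condition on such a value of $j$. The sets $R\cap S$ and $R\setminus S$ are now independent uniform samples.

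Second, the number of edges from $R\cap S$ to $N\setminus S$ is a sum of terms in $[0,D]$, with mean at most $(1-7\eps/16)tj$. Since $tj/D=\Omega(\eps^2L)$, it is at most $(1-7\eps/16+\xi)tj$ except with probability $2e^{-\Omega(\eps^4L)}$. Condition on such a set $R\cap S$.

Third, the number of edges from $R\cap S$ to $R\setminus S$ is a sum over $R\setminus S$ of terms in $[0,j]$. The sampling rate outside $S$ is $(q-j)/(n-|S|)\le(1+\xi)p$, so the mean is at most $(1-7\eps/16+2\xi)Lj$. The number is therefore at most $(1-7\eps/16+3\xi)Lj$, except with probability $2e^{-\Omega(\eps^2L)}$.

Finally, $j\le(1+\xi)q/2$ implies $\min\{j,q-j\}\ge(1-2\xi)j>0$. Outside the three exceptional events,
\[
h(G_C[R])\le\frac{1-7\eps/16+3\xi}{1-2\xi}\,L<(1-\eps/4)\gamma q.
\]
Their total probability is at most $\delta$, because $L\ge\Lambda\eps^{-4}\log(1/\delta)$.
\end{proof}

\end{document}
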